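# Component distributions in a multivariate mixture without conditional independence: the root-$n$ threshold and the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabelled data on $[0,1]^k$, $k\ge3$, come from a mixture of a known number of distributions. In place of independence within components we assume only that there is no $k$-way interaction: each component density is a product of positive, $\beta$-Hölder functions of $k-1$ variables. We show that, near any mixture satisfying a regularity condition, the minimax rate for estimating the mixing proportions is exactly $n^{-\gamma}$, where

$$\gamma=\min\Big\{\frac12,\ \frac{4\beta}{4\beta+k-2},\ \frac{9\beta}{6\beta+2k-3}\Big\}.$$

The component distribution functions can be estimated at this rate too, and the regularity condition is proved to hold generically. Thus root-$n$ estimation of the proportions is possible if and only if $\beta\ge(k-2)/4$. Above that threshold our estimators are semiparametrically efficient. More generally, take any hierarchical log-linear model with at least three overlapping or disjoint factors, some two of which overlap, and with no variable common to all. At regular points, $\beta\ge s/4$ suffices for root-$n$ consistency, where $s$ is the largest number of variables shared by two factors. The estimators use knowledge of the smoothness class.

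*Key words and phrases.* Conditional dependence, diagnostic test, latent class, log-linear model, minimax rate, semiparametric efficiency.

## 1. Introduction and summary

A diagnostic test must often be assessed on patients whose true disease status is never learned. The results of $k$ tests then follow a mixture distribution. Its proportions are prevalences, and its components determine the ROC curves.

Hall and Zhou (2003) showed that two compactly supported components can be estimated root-$n$ consistently, with no parametric or smoothness assumptions. They required $k\ge3$ tests that are independent within each class, and an irreducibility condition. In their Section 2.3 they left open the case where the tests are dependent within both classes. That case matters, because tests that share a biological mechanism are dependent, and ignoring this biases estimates of accuracy [Vacek (1985)].

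We describe dependence by the nonparametric form of a log-linear model. Let $\mathcal E$ be a family of subsets of $\{1,\dots,k\}$, called generators. The data $X_1,\dots,X_n$ are independent, with density

$$f=\sum_{r=1}^m f_r,\qquad f_r(x)=\prod_{e\in\mathcal E}\psi_{er}(x_e),\qquad x\in[0,1]^k. \tag{1.1}$$

Here $m\ge2$ is known, $x_e=(x_j:j\in e)$, and the factors $\psi_{er}$ are unknown positive $\beta$-Hölder functions. The targets are the proportions $\pi_r=\int f_r$ and the distribution functions $F_r$ of the densities $f_r/\pi_r$. Put

$$d=\max_e|e|,\qquad s=\max_{e\ne e'}|e\cap e'|.$$

We assume throughout that there are at least three generators, that none contains another, that each test lies in some but not all of them, and that $s\ge1$. The case $s=0$ is conditional independence of blocks of tests.

The largest such model, which we call *maximal*, has all sets of size $k-1$ as generators. It excludes only the interaction of order $k$, and has $s=k-2$. For three tests it reads

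$$f(x)=\sum_{r=1}^m a_r(x_1,x_2)\,b_r(x_2,x_3)\,c_r(x_1,x_3), \tag{1.2}$$

and imposes no marginal or conditional independence on any component.

Our main result, Theorem 3.4, gives the exact local minimax rate for $\pi_r$ in the maximal model, for every $m\ge2$, $k\ge3$ and $\beta>0$. It holds at mixtures that are regular in the sense of Section 2.3, and Theorem 3.1 shows that regularity is generic. For (1.2) the rate is

$$n^{-1/2}\ \text{ if }\beta\ge\tfrac14,\qquad\qquad n^{-3\beta/(2\beta+1)}\ \text{ if }\beta<\tfrac14 .$$

So the root-$n$ conclusion of Hall and Zhou survives generic pairwise dependence, and the price is exactly one quarter of a derivative.

Two features are unusual. First, the familiar threshold for integral functionals is one quarter of the dimension of the unknown function, which would suggest $d/4$. Here it is the dimension $s$ of the overlaps that counts. Second, for $k\le5$ and small $\beta$ the rate is set by a cubic term in the expansion of the functional, and not by the quadratic term.

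The estimator is described in Section 2, and its properties are stated in Section 3. Proofs are in Section 4 and the Appendix. The construction is meant to establish what is statistically possible. We do not address computation or adaptation to $\beta$.

Under conditional independence the theory is well developed. Allman, Matias and Rhodes (2009) derived identifiability for general $m$ from the theorem of Kruskal (1977), which we also use. Bonhomme, Jochmans and Robin (2016) gave estimators, and Gassiat, Rousseau and Vernet (2018) estimated the proportions efficiently. These arguments exploit the fact that binning or projecting each coordinate preserves the model. That fails at (1.1), since averaging over a shared variable creates interactions of higher order.

For dependent categorical tests, log-linear latent class models go back at least to Espeland and Handelman (1989). Local identifiability and dimension have been studied by Stanghellini and Vantaggi (2013), Montúfar and Morton (2017) and Alexandr, Coons and Sturma (2024). Kasahara and Shimotsu (2009) and Gordon, Mazaheri, Rabani and Schulman (2023) treat structures in which conditioning restores independence. Zhu and Hunter (2019) assume independence after a linear map, Kanamori, Hirose and Yamamoto (2026) use several mixtures and an independent pair of coordinates, and Sood and Shah (2026) consider parametric interactions shared by the components. None of these works gives rates for the nonparametric model (1.1).

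Our treatment of bias descends from work on integral functionals by Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Hyperbolic truncation of higher-order corrections appears in Robins et al. (2017). Lower bounds that compare two priors cell by cell appear in Birgé and Massart (1995) and Robins et al. (2009).

## 2. Methodology and assumptions

### 2.1. Estimation of component distributions

Let $\ell$ be the largest integer less than $\beta$. Write $\|g\|_\beta$ for the largest supremum norm of a derivative of $g$ of order at most $\ell$, plus the largest $(\beta-\ell)$-Hölder constant of a derivative of order $\ell$. Fix $B$, and let $\Theta$ be the set of families $\psi=(\psi_{er})$ with

$$\psi_{er}\ge B^{-1},\qquad \|\psi_{er}\|_\beta\le B,\qquad \textstyle\int f=1 .$$

We give $\Theta$ the supremum norm, in which it is compact. A point is called *interior* if the inequalities above are strict. The symbols $\|\cdot\|_{L^2}$ and $\|\cdot\|_\infty$ refer to Lebesgue measure, and $C$ denotes constants not depending on $n$.

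We estimate $\theta=\int\phi f_1$, where $\phi$ is measurable and $|\phi|\le1$. The other components are treated in the same way. Taking $\phi=1$ gives $\hat\pi_r$. Taking $\phi$ to be the indicator of an orthant, and dividing by $\hat\pi_r$, gives $\hat F_r$.

*A pilot estimator.* Form a histogram $\tilde f$ from the first $\lfloor n^{1/2}\rfloor$ observations, with bin width a small negative power of $n$. For some $\epsilon=\epsilon(\beta,k)\in(0,1)$ the event

$$\mathcal G_n=\{\|\tilde f-f\|_\infty\le n^{-\epsilon}/3\}$$

has probability tending to 1, uniformly on $\Theta$. Let $\hat\psi$ be the first member of a fixed dense sequence in $\Theta$ whose density $\hat f=\sum_r\hat f_r$ is uniformly within $n^{-\epsilon}/2$ of $\tilde f$. Put $\Delta=f-\hat f$, so that $\|\Delta\|_\infty\le n^{-\epsilon}$ on $\mathcal G_n$. If this search or the one below fails, set $\hat\theta=0$.

*Operators.* Let $\mathcal A$ be the space of sums $\sum_e g_e(x_e)$ of continuous functions, and let $E_j$ denote integration over $x_j$. Assign each set $S$ that is contained in a generator to one such generator. Let $\Pi_e$ be the sum of the Hoeffding projections

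$$\prod_{j\in S}(I-E_j)\prod_{j\notin S}E_j$$

over the sets $S$ assigned to $e$. Then $\Pi_eg$ depends only on $x_e$, and $\Pi=\sum_e\Pi_e$ is the orthogonal projection of the continuous functions onto $\mathcal A$. We apply these operators to vectors coordinatewise.

A *partial integral operator* has the form

$$(Lg)(x)=\sum_{S\subseteq\{1,\dots,k\}}\int\kappa_S(x,y_{-S})\,g(x_S,y_{-S})\,dy_{-S}, \tag{2.1}$$

where $-S$ is the complement of $S$ and the kernels are continuous. The operator determines its kernels, and we put $\|L\|=\sum_S\|\kappa_S\|_\infty$. For a matrix of operators we add the norms of the entries.

These operators form a Banach algebra that is closed under taking adjoints. They act on $L^2$ and on bounded functions with norm at most $\|L\|$. They include the $\Pi_e$ and multiplication by continuous functions.

For $u=(u_1,\dots,u_m)$ define

$$Tu=\sum_rf_ru_r,\qquad \hat Tu=\sum_r\hat f_ru_r .$$

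Enumerate as $L_1,L_2,\dots$ the $m\times1$ matrices of operators (2.1) whose kernels are polynomials with rational coefficients. Take the first for which $K=\Pi-\Pi L_i\hat T\Pi$ has norm at most $\frac12$, and put $\hat L=\sum_{q\ge0}K^q\Pi L_i$. Then

$$\hat L=\Pi\hat L,\qquad \hat L\hat Tu=u\quad\text{for }u\in\mathcal A^m. \tag{2.2}$$

*Weights.* Put $\hat v=(\phi\hat f_1,0,\dots,0)$. Let $\hat w^*$ minimize $\int w^2\hat f$ subject to

$$\int w\,\hat Tu=\int\phi\hat f_1u_1\qquad\text{for all }u\in\mathcal A^m. \tag{2.3}$$

If $\beta>s/4$, let $w_0$ be $\hat w^*$ truncated at $\pm\log n$. Otherwise let $w_0=0$. By (2.2), the bounded function

$$\hat w=w_0+\hat L^*(\hat v-\hat T^*w_0)$$

satisfies (2.3). Our estimator is the average of $\hat w$ over the remaining observations, plus a correction for bias.

### 2.2. Iterative bias correction

Define

$$N(g)=\sum_{\mathcal F\subseteq\mathcal E,\ |\mathcal F|\ge2}\ \prod_{e\in\mathcal F}\Pi_eg .$$

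We show in Section 4.1 that, near a regular point and after relabelling, there is a small $u\in\mathcal A^m$ with

$$f_r=\hat f_r\prod_e(1+\Pi_eu_r)=\hat f_r\{1+u_r+N(u_r)\}. \tag{2.4}$$

The merit of this parametrization, compared with an exponential one, is that no generator occurs twice in any product. Since $\mathcal A$ contains the constants, (2.2)–(2.4) give the exact identities

$$u=\hat L\{\Delta-\hat TN(u)\}, \tag{2.5}$$

$$\theta=\int\hat wf+\sum_r\int\omega_rN(u_r),\qquad \omega_r=(\phi1_{\{r=1\}}-\hat w)\hat f_r . \tag{2.6}$$

Put $u^{(0)}=0$ and $u^{(i+1)}=\hat L\{\Delta-\hat TN(u^{(i)})\}$, and stop at $J=\lceil1/\epsilon\rceil$. Multiplying out,

$$\sum_r\int\omega_rN(u^{(J)}_r)=\sum_\Gamma\Gamma(\Delta,\dots,\Delta). \tag{2.7}$$

This is a finite sum of known multilinear forms $\Gamma$, of orders $p$ between 2 and some $\bar p$. Neither $\bar p$ nor the number of forms depends on $n$.

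Let $P_t$ be the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-t}$. Put $Q_0=P_0$ and $Q_t=P_t-P_{t-1}$, and let $q_t(x,y)$ be the kernel of $Q_t$. For a form of order $p$, split the remaining observations into $p$ nearly equal blocks. Let $\hat\Delta^{(l)}_t$ be the average of $q_t(\cdot,X_i)-Q_t\hat f$ over block $l$.

For $t=(t_1,\dots,t_p)$ write $|t|=\sum t_l$ and $R(t)=\max t_l-\min t_l$. Define

$$\hat\Gamma=\sum_{t:\ |t|\le\tau+cR(t)}\Gamma\big(\hat\Delta^{(1)}_{t_1},\dots,\hat\Delta^{(p)}_{t_p}\big),\qquad \hat\theta=\operatorname{ave}\hat w(X_i)+\sum_\Gamma\hat\Gamma . \tag{2.8}$$

To specify $\tau$ and $c$, put

$$a_i=\min\{(i-1)s,\,d\},\qquad \bar a_q=\frac1q\sum_{i=1}^qa_i,\qquad \gamma_*=\min_{q\ge2}\frac{q\beta}{2\beta+\bar a_q}. \tag{2.9}$$

We take $2^{\beta\tau}=n^{\gamma_*}$ and $c=\min\{1/(2\bar pd),\ \epsilon\beta/(4d\gamma_*)\}$. The term $cR(t)$ in (2.8) serves to remove logarithmic factors from the rate.

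### 2.3. Regularity assumption

A *grid* is a product $G=G_1\times\dots\times G_k$ of finite subsets of $[0,1]$, whose elements we call levels. Let $\mathcal A(G)$ be the space of functions $\sum_eg_e(x_e)$ on $G$. We say that $G$ has *full rank* if $T:\mathcal A(G)^m\to\mathbb R^G$ is injective. This is the usual Jacobian condition for a latent class model on a contingency table [Goodman (1974)].

A family $\psi$ of positive continuous factors is *regular* if the following two conditions hold.

**(R1)** Every $m$-term representation (1.1) of $f$ with positive continuous factors has the same terms $f_r$, up to order.

**(R2)** Every point of $[0,1]^k$ lies in a grid of full rank.

Some condition of this kind is unavoidable. For example, suppose that in (1.2) two components are products $a_1a_2a_3$ and $b_1b_2b_3$ of univariate functions. A small multiple of $b_1a_2a_3$ can then be moved from one to the other without leaving the model. Such a mixture should be analysed under the smaller model of conditional independence. The constants in our bounds depend on the regular point, and are not claimed to be uniform near such exceptions.

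## 3. Theoretical properties

### 3.1. Identifiability and stability

**Theorem 3.1.** *Let the $\psi_{er}$ be positive and $\beta$-Hölder. Add to each the random series $\sum_\alpha b_\alpha U_{er\alpha}x_e^\alpha$, summed over all monomials in $x_e$. Here the $U_{er\alpha}$ are independent and uniform on $[-1,1]$, $b_\alpha>0$, and $\sum_\alpha b_\alpha\|x_e^\alpha\|_\beta<\min\psi_{er}$. Then the resulting family is regular with probability 1.*

Normalizing $f$ does not affect regularity. Hence every interior point of $\Theta$ is a limit, in Hölder norm, of regular interior points.

**Theorem 3.2.** *Each regular $\psi^0\in\Theta$ has a neighbourhood $\mathcal U$ with the following property. If $\psi\in\mathcal U$ and $\psi'\in\Theta$ then, after relabelling the terms of $\psi'$,*

$$\max_r\|f_r-f'_r\|\le C\|f-f'\|,$$

*both in the supremum norm and in $L^2$.*

The mixture densities are bounded away from 0 and $\infty$, and their $L^2$ metric entropy at scale $\delta$ is $O(\delta^{-d/\beta})$. Such a class can be estimated in $L^2$ at rate $n^{-\beta/(2\beta+d)}$ [Yang and Barron (1999)]. On projecting that estimator onto the model, Theorem 3.2 gives the same rate for each $f_r$, uniformly on $\mathcal U$. This is the usual rate for a $d$-variate density with labelled data.

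### 3.2. Properties of the estimators

Let $w^*$ be defined like $\hat w^*$, with the $f_r$ in place of the $\hat f_r$.

**Theorem 3.3.** *Let $\psi^0\in\Theta$ be regular, and put $\gamma=\min(\frac12,\gamma_*)$. There is a neighbourhood $\mathcal U$ of $\psi^0$ such that, with the terms of the pilot suitably labelled and for all large $n$,*

$$\sup_{\psi\in\mathcal U}\ \sup_{|\phi|\le1}E\{(\hat\theta-\theta)^21_{\mathcal G_n}\}\le Cn^{-2\gamma}. \tag{3.1}$$

*Moreover $\gamma=\frac12$ if and only if $\beta\ge s/4$. If $\beta>s/4$ then, at every interior $\psi\in\mathcal U$,*

$$\hat\theta-\theta=n^{-1}\sum_{i=1}^n\{w^*(X_i)-\theta\}+o_p(n^{-1/2}), \tag{3.2}$$

*and $w^*-\theta$ is the efficient influence function of $\theta$.*

By (3.1) and Fubini's theorem, uniformly on $\mathcal U$,

$$\hat\pi_r-\pi_r=O_p(n^{-\gamma}),\qquad \int(\hat F_r-F_r)^2=O_p(n^{-2\gamma}).$$

The same holds for each marginal of $F_r$. When $\beta\ge s/4$ this is the rate conclusion of Hall and Zhou's Theorem 4.4, now with dependent tests.

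### 3.3. The minimax rate

**Theorem 3.4.** *In the maximal model with $k\ge3$, the exponent in Theorem 3.3 is*

$$\gamma=\min\Big\{\frac12,\ \frac{4\beta}{4\beta+k-2},\ \frac{9\beta}{6\beta+2k-3}\Big\}. \tag{3.3}$$

*For every neighbourhood $\mathcal U$ of an interior point of $\Theta$ there is a $c_1>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check\pi}\ \sup_{\psi\in\mathcal U}P(|\check\pi-\pi_1|\ge c_1n^{-\gamma})\ge\tfrac15, \tag{3.4}$$

*the infimum being over all estimators. Hence $n^{-\gamma}$ is the minimax rate on all sufficiently small neighbourhoods of a regular interior point. It equals $n^{-1/2}$ if and only if $\beta\ge(k-2)/4$.*

The second exponent in (3.3) arises from two factors that oscillate together in the variables they share. The third arises from three factors whose oscillations are linked around a triangle. It is the strict minimum precisely when $\beta<(6-k)/12$.

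For models smaller than the maximal one, we prove that $\beta\ge s/4$ is sufficient but do not claim that it is necessary.

## 4. Technical arguments

### 4.1. Proof of Theorem 3.2

**Lemma 4.1.** *Under* (R2) *there is a column $L$ of partial integral operators such that $LTu=u$ for all $u\in\mathcal A^m$.*

*Proof.* Fix $x^0$ and a grid of full rank that contains it. Let $y^0$ list the other levels of that grid. For $(x,y)$ near $(x^0,y^0)$, the grid with levels $(x,y)$ also has full rank. The Moore–Penrose inverse of $T$ on it depends continuously on $(x,y)$. Hence, for every $u\in\mathcal A^m$,

$$u_r(x)=\sum_\iota c_{r\iota}(x,y)\,(Tu)(z^\iota).$$

Here the $c_{r\iota}$ are continuous and the $z^\iota$ are the grid points. Each $z^\iota$ takes some of its coordinates from $x$ and the rest from $y$.

Integrate against a continuous density in $y$ supported near $y^0$. This gives a formula of type (2.1), valid for $x$ near $x^0$. A finite partition of unity in $x$ completes the proof. ∎

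Apply the lemma at $\psi^0$, and approximate $L$ by some $L_i$. It follows that there is an $\eta>0$ such that, if the $\hat f_r$ are uniformly within $\eta$ of the $f^0_r$ in some order, the search in Section 2.1 stops at a bounded index. Then $\|\hat L\|\le C$.

Now let $\psi,\hat\psi\in\Theta$ both have terms within $\eta$ of those of $\psi^0$. The map

$$g\mapsto\sum_e\log(1+\Pi_eg)$$

sends a neighbourhood of 0 in the Banach space $\mathcal A$ smoothly into $\mathcal A$, and its derivative at 0 is the identity. Also $\log(f_r/\hat f_r)\in\mathcal A$. For small $\eta$, the inverse function theorem therefore gives (2.4) with $\|u\|_\infty\le C\eta$.

In either norm of the theorem, $\|N(u)\|\le C\|u\|_\infty\|u\|$. Reducing $\eta$ if necessary, we obtain from (2.5) that

$$\|u\|\le C\|\Delta\|, \tag{4.1}$$

and so $\|f_r-\hat f_r\|\le C\|\Delta\|$.

By (R1) and compactness of $\Theta$, there is a $\delta>0$ such that $\|f'-f^0\|_{L^2}\le2\delta$ forces the terms of $\psi'$ to be uniformly within $\eta$ of those of $\psi^0$, in some order. Choose $\mathcal U$ so that its members have terms within $\eta$ of the $f_r^0$ and satisfy $\|f-f^0\|_\infty\le\delta$. If $\|f-f'\|\le\delta$, apply (4.1) with $\hat\psi=\psi'$. Otherwise the inequality follows from boundedness. ∎

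### 4.2. Proof of Theorem 3.3

Take $\psi\in\mathcal U$ and $n$ large. We condition on the pilot sample and work on $\mathcal G_n$. Section 4.1 gives $\|\hat L\|\le C$ and $\|u\|_\infty\le Cn^{-\epsilon}$. For bounded arguments,

$$\|N(u)-N(u')\|_\infty\le C(\|u\|_\infty+\|u'\|_\infty)\|u-u'\|_\infty .$$

By induction, $\|u-u^{(i)}\|_\infty\le C_in^{-(i+1)\epsilon}$. With $A_n=1+\|\hat w\|_\infty$, (2.6)–(2.8) therefore give

$$\hat\theta-\theta=\Big\{\operatorname{ave}\hat w(X_i)-\int\hat wf\Big\}+\sum_\Gamma\{\hat\Gamma-\Gamma(\Delta,\dots,\Delta)\}+O(A_n/n). \tag{4.2}$$

**Lemma 4.2.** *The forms in* (2.7) *can be written as*

$$\Gamma(g_1,\dots,g_p)=\int_{[0,1]^V}\kappa(y)\prod_{l=1}^pg_l(y_{V_l})\,dy,$$

*where $V$ is finite, $\|\kappa\|_\infty\le CA_n$, and each $V_l$ is a list of $k$ distinct elements of $V$. Any two lists share at most $s$ elements. Each list shares at most $d$ elements with the union of the others.*

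*Proof.* Consider functions of $x$ of the form

$$\int\kappa(x,y)\prod_l\Delta\{(x,y)_{V_l}\}\,dy,$$

and call the coordinates of $x$ free variables. We track the lists through the recursion that defines $u^{(i)}$.

One term of a partial integral operator changes the kernel, and renames some free variables in the lists as new integration variables. It does not change the intersections between lists. After $\Pi_e$ has been applied, the only free variables left are among $x_e$.

Products are formed only in $N$. There the factors carry projections $\Pi_e$ with distinct $e$, and have disjoint integration variables. Lists from two different factors thus meet only within $x_{e\cap e'}$. This proves the bound $s$.

Each copy of $\Delta$ passes through some $\Pi_e\hat L$ before it enters a product. At most $|e|$ of its variables are then still free, and the others are never shared. This proves the bound $d$. The bound on $\kappa$ holds because $J$ is fixed. ∎

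**Lemma 4.3.** *Each form in* (2.7) *satisfies*

$$\big[E\{\hat\Gamma-\Gamma(\Delta,\dots,\Delta)\}^2\big]^{1/2}\le CA_n\{n^{-\gamma_*}+n^{-(1+\epsilon)/2}\}.$$

*Proof.* By scaling, take $\|\kappa\|_\infty\le1$. Since $\|\Delta\|_\beta\le C$,

$$\|Q_t\Delta\|_\infty\le C\min(2^{-\beta t},n^{-\epsilon}),\qquad |q_t(x,y)|\le C\prod_{j=1}^k\chi_t(x_j-y_j),$$

where $\chi_t(z)=2^t1_{\{|z|\le2^{1-t}\}}$. At most $(R+1)^p$ vectors $t$ have given values of $|t|$ and of $R(t)=R$. The bias is therefore at most

$$C\sum_{|t|>\tau+cR(t)}2^{-\beta|t|}\le C2^{-\beta\tau}\sum_{R\ge0}(R+1)^p2^{-c\beta R}\le Cn^{-\gamma_*}.$$

For the random part, write $\hat\Delta^{(l)}_{t_l}=Q_{t_l}\Delta+\xi_l$ and expand. For a nonempty set $I$ of $q$ positions, let $Z_{t,I}$ be the term that has $\xi_l$ in the positions $l\in I$ and $Q_{t_l}\Delta$ elsewhere. The blocks are independent, and centring in each argument does not increase a second moment. Hence

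$$EZ_{t,I}^2\le Cn^{-q}\,n^{-2\epsilon(p-q)}\,EH^2,\qquad H=\int\prod_{l\in I}|q_{t_l}(y_{V_l},X^l)|\,dy,$$

where the $X^l$ are independent with density $f$. As $f$ is bounded, $EH\le C$.

To bound $H$ itself, order the positions in $I$ so that $t_{(1)}\ge\dots\ge t_{(q)}$. For each variable, integrate the factor $\chi$ from the first list that contains it, and bound its other factors by their suprema. By L4.2, the $i$th list has at most $a_i$ variables that occur in earlier lists. Thus

$$EH^2\le C\sup H\le C\,2^{\sum_ia_it_{(i)}} .$$

The $a_i$ increase while the $t_{(i)}$ decrease, so

$$\bar a_q\sum_it_{(i)}-\sum_ia_it_{(i)}=\frac1q\sum_{i<j}(a_j-a_i)(t_{(i)}-t_{(j)})\ge\frac{t_{(1)}-t_{(q)}}q. \tag{4.3}$$

Put $v_q=n^{-q/2}2^{\bar a_q\tau/2}$. Then $v_1=n^{-1/2}$, and (2.9) gives $v_q\le n^{-\gamma_*}$ for $q\ge2$.

Suppose first that $q=p$. Using (4.3), $\bar a_p>0$ and $c\bar a_p\le1/(2p)$, and summing over the retained $t$,

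$$\sum_t(EZ^2_{t,I})^{1/2}\le Cv_p\sum_{R\ge0}(R+1)^p2^{(c\bar a_p-1/p)R/2}\le Cv_p .$$

Suppose next that $q<p$. The retained $t$ satisfy $|t|\le(1+2c)\tau$, so there are $O(\log^pn)$ of them. Also $2^{cd\tau}\le n^{\epsilon/4}$. The corresponding sum is at most

$$C(\log n)^p\,n^{-3\epsilon/4}\,v_q\le Cn^{-\epsilon/2}v_q .$$

Minkowski's inequality completes the proof. ∎

Since $\bar a_2=s/2$ and $\bar a_q\le s(q-1)/2$, the exponent $\gamma_*$ is less than, equal to or greater than $\frac12$ according as $\beta$ is less than, equal to or greater than $s/4$. If $\beta\le s/4$ then $A_n\le C$, and (3.1) follows from (4.2) and Lemma 4.3.

Now let $\beta>s/4$. Then $A_n\le C\log n$, and all terms of (4.2) except the first are $o(n^{-1/2})$ in root mean square.

By (2.2), the operator $\hat M=\Pi\hat T^*\hat f^{-1}\hat T\Pi$ has a uniformly bounded inverse on the $L^2$ closure of $\mathcal A^m$. The minimizer under (2.3) is

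$$\hat w^*=\hat f^{-1}\hat T\hat M^{-1}\Pi\hat v . \tag{4.4}$$

The same formula without hats gives $w^*$. So $\hat w^*$ is uniformly bounded in $L^2$, and for each $\psi$ and $\phi$ it converges in $L^2$ to $w^*$. The truncation $w_0$ inherits both properties. So does $\hat w$, because (2.2) and (2.3) give

$$\hat w-w_0=\hat L^*\hat T^*(\hat w^*-w_0).$$

This proves (3.1). Taking $u=(1,\dots,1)$ in the constraint shows that $\int w^*f=\theta$. Since the pilot used $o(n)$ observations, (3.2) follows.

Finally, at an interior point, multiply each $\psi_{er}$ by $\exp(hg_{er})$ with $g_{er}$ smooth, and normalize. For small $h$ the path stays in $\Theta$. Its score is $Tu/f$, for some $u\in\mathcal A^m$ with $\int Tu=0$, and the $u$ so obtained are $L^2$-dense among all such vectors. The derivative of $\theta$ along the path is

$$\int\phi f_1u_1=\int w^*\,Tu .$$

By (4.4), $w^*-\theta$ lies in the closure of the set of scores. It is therefore the efficient influence function. ∎

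### 4.3. Proof of Theorem 3.4

In the maximal model $\bar a_q=k-1-k/q$ for $q\ge2$. The function

$$\frac{2\beta+\bar a_q}{q}=\frac{2\beta+k-1}q-\frac k{q^2}$$

is decreasing for $q\ge3$. The minimum in (2.9) is thus attained at $q=2$ or $q=3$, which gives (3.3).

For $\gamma=\frac12$, (3.4) follows from the two-point method, on changing $\pi_1$ and $\pi_2$ by opposite small multiples of $n^{-1/2}$. It remains to prove (3.4) with exponent $p\beta/(2\beta+\bar a_p)$ in two cases:

- $p=2$, for $\beta<(k-2)/4$;
- $p=3$, for $\beta<1/4$.

*A polynomial base point.* Replace each factor $g(x_e)$ of the given interior point by $Eg\{(1-\delta)x_e+\delta Z\}$, where $Z$ has a smooth density supported inside the cube. The result is smooth, its Hölder norm is no larger, and its minimum is no smaller. Approximate it in $C^{\ell+1}$ by a polynomial, and normalize.

We may therefore assume that $\mathcal U$ is a neighbourhood of an interior point whose terms $f_r$ are positive polynomials. Write $\pi_1^0=\int f_1$.

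*Notation for the perturbations.* For a small constant $c_0$, put

$$D=\lceil n^{1/(2\beta+\bar a_p)}\rceil,\qquad\rho=c_0D^{-\beta},\qquad W=D^{k-p},\qquad\lambda=n\rho^2D^{-(k-2)} .$$

Then $W\lambda^p\le c_0^{2p}$.

Divide each axis into $D$ equal intervals. The intervals of the coordinates $p+1,\dots,k$ divide the cube into $W$ *slabs*. Let $\varphi\ge0$ be a nonzero smooth function of period 1 that vanishes near the integers. Put $\varphi_j=\varphi(Dx_j)$ and $\Phi=\prod_{j>p}\varphi_j$.

We define two priors, indexed by $\sigma=\pm1$. The slabs are treated independently, and each is left unchanged with probability $\frac12$. On the other slabs, called *active*, replace $f_r$ for $r=1,2$ by

$$f_r\,(1+\sigma u_{1r})\prod_{j=2}^p(1+u_{jr}). \tag{4.5}$$

Here $u_{jr}$ is a random function, specified below, that does not depend on $x_j$. It can be absorbed into the factor that omits $x_j$.

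In both constructions $\|u_{jr}\|_\infty\le C\rho$ and $\|u_{jr}\|_\beta\le Cc_0$. After normalization the perturbed families therefore lie in $\mathcal U$, for small $c_0$ and large $n$. Let $\zeta_\sigma$ be the change in $f$ on an active slab, before normalization.

For independent $\zeta_\sigma$ and $\zeta'_{\sigma'}$ on one slab, put

$$Y_{\sigma\sigma'}=2n\int\zeta_\sigma\zeta'_{\sigma'}/f .$$

We shall arrange the following.

(a) The moment functions $E\{\zeta_\sigma(x^1)\cdots\zeta_\sigma(x^q)\}$ do not depend on $\sigma$, for $q<p$.

(b) $(E|Y_{\sigma\sigma'}|^q)^{1/q}\le Cq\lambda$ for all $q\ge2$, with $C$ not depending on $c_0$.

(c) The first proportion equals $\pi_1^0+\sigma\rho^p\,\Xi+o_p(\rho^p)$. Here $\Xi$ is the integral over the active slabs of a nonrandom nonnegative function, and $\liminf E\Xi>0$.

*The case $p=2$.* By expanding in monomials, choose finitely many polynomials $g_{jrl}(x_{-j})$ such that

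$$\sum_lg_{11l}\,g_{21l}=f_2,\qquad\sum_lg_{12l}\,g_{22l}=-f_1 .$$

On each slab draw independent random signs $\varepsilon_l$, and put $u_{jr}=\rho\Phi\sum_l\varepsilon_lg_{jrl}$.

The mean change in $f_1$ is $\sigma\rho^2\Phi^2f_1f_2$, and the mean change in $f_2$ is its negative. This gives (a). Since $|Y_{\sigma\sigma'}|\le Cn\rho^2/W=C\lambda$, (b) holds.

Given the set of active slabs, the integrals of the perturbed terms have standard deviation $O(\rho W^{-1/2})$. This is $o(\rho^2)$, because $\beta<(k-2)/2$. Hence (c) holds.

*The case $p=3$.* On each slab, attach independent random signs, indexed by $l$, to each interval of each of the first three axes. Let $\alpha_{jl}(x_j)$ be $\varphi_j$ times the $l$th sign of the interval that contains $x_j$. Put

$$u_{jr}=\rho\,\Phi\sum_lg_{jrl}(x_{-j})\prod_{i\le3,\ i\ne j}\alpha_{il}(x_i),$$

with polynomials $g_{jrl}$ to be chosen.

Reversing all the signs on one axis reverses two of $u_{1\cdot},u_{2\cdot},u_{3\cdot}$. So a product of values of these functions has mean zero unless its three degrees have the same parity. In the first two moments of $\zeta_\sigma$ each degree is at most 2. The only terms there that depend on $\sigma$ thus have degrees $(1,1,1)$. For these,

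$$E\{u_{1a}(x)\,u_{2b}(x')\,u_{3c}(x'')\}=\rho^3\,\Omega(x,x',x'')\,h_{abc},$$

where $\Omega$ does not depend on $a,b,c\in\{1,2\}$, and

$$h_{abc}=\sum_lg_{1al}(x_{-1})\,g_{2bl}(x'_{-2})\,g_{3cl}(x''_{-3}).$$

Expansion in monomials shows that any eight polynomials $h_{abc}$ in $(x_{-1},x'_{-2},x''_{-3})$ can be obtained in this way.

Assemble three points of the cube from these arguments:

$$z^1=(x'_{-2},x''_2),\qquad z^2=(x''_{-3},x_3),\qquad z^3=(x_{-1},x'_1).$$

If the two arguments other than the $j$th come from the same point, then $z^j$ is that point. With $A=\prod_{j=1}^3f_1(z^j)f_2(z^j)$, define

$$h_{111}=f_2(z^1)A,\qquad h_{222}=-f_1(z^1)A .$$

Each of the other six indices has some value $a$ in one position $j$, and the value $3-a$ in the other two. For that index define

$$h=-h_{aaa}\,f_a(z^j)/f_{3-a}(z^j), \tag{4.6}$$

which is a polynomial because of the factor $A$.

When $x=x'=x''$ we have $f_1h_{111}+f_2h_{222}=0$, so $E\zeta_\sigma=0$.

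In $E\{\zeta_\sigma(x)\zeta_\sigma(y)\}$, a term of degrees $(1,1,1)$ takes one function from one of the points and two from the other. For example, the terms that take $u_{1\cdot}$ from $y$ add up to

$$\sigma\rho^3\,\Omega(y,x,x)\sum_af_a(y)\sum_rf_r(x)\,h_{arr}(y_{-1},x_{-2},x_{-3}).$$

Here $z^1=x$, so the inner sum vanishes by (4.6). The other five arrangements vanish in the same way. This proves (a).

Next multiply out (4.5). The triple products whose three indices $l$ coincide are nonrandom. They contribute

$$\sigma\rho^3\,\Phi^3(\varphi_1\varphi_2\varphi_3)^2(f_1f_2)^4$$

to $f_1$, and the negative of this to $f_2$. There are boundedly many other nonconstant products. Each is a nonrandom function of size $O(\rho)$, multiplied by nonempty products of distinct signs on at least two of the three axes.

Condition on $\zeta'_{\sigma'}$ and on the signs of the remaining axis. The contribution of such a term to $Y_{\sigma\sigma'}$ is then a bilinear form in two independent vectors of $D$ random signs. Its coefficients are $O\{n\rho^2/(WD^2)\}$, so its $L^2$ norm is $O(\lambda)$. The $L^q$ norm of a quadratic polynomial in random signs is at most $q-1$ times its $L^2$ norm [Bonami (1970)]. This proves (b).

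In the same way, the integrals of these terms are $O_p(\rho/D)$. This is $o_p(\rho^3)$, because $\beta<\frac12$. Hence (c) holds.

*Comparison of the priors.* Suppose we observe a Poisson process whose intensity is $2n$ times the perturbed, unnormalized density. It has at least $n$ points with probability tending to 1. Any estimator $\check\pi$ can be applied to $n$ of them, chosen at random.

On one slab, let $\Lambda_\sigma$ be the likelihood ratio with respect to intensity $2nf$, averaged over $\zeta_\sigma$. Under that intensity, $E_0(\Lambda_\sigma\Lambda_{\sigma'})=E\exp(Y_{\sigma\sigma'})$. Therefore

$$E_0(\Lambda_+-\Lambda_-)^2=Ee^{Y_{++}}-2Ee^{Y_{+-}}+Ee^{Y_{--}} .$$

The Taylor terms of order less than $p$ cancel, by (a). By (b), the rest are bounded for small $c_0$ by

$$4\sum_{q\ge p}\frac{(Cq\lambda)^q}{q!}\le C\lambda^p .$$

Allowing for inactivity, the likelihood ratios on the slab are $(1+\Lambda_\pm)/2\ge\frac12$. Their squared Hellinger distance is thus $O(\lambda^p)$. The slabs are independent, so the total is at most $CW\lambda^p\le Cc_0^{2p}$. Fix $c_0$ so small that the two laws of the process are within $1/20$ in total variation.

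Put $b=\liminf E\Xi$. The variable $\Xi$ is nonnegative and symmetric about its mean. Suppose that, for infinitely many $n$,

$$\sup_{\mathcal U}P(|\check\pi-\pi_1|\ge b\rho^p/4)\le\tfrac15 .$$

By (c), the event $\{\check\pi>\pi_1^0+b\rho^p/2\}$ then has probability at least $\frac12-\frac15-o(1)$ under $\sigma=1$. Under $\sigma=-1$ it has probability at most $\frac15+o(1)$. This contradicts the bound on total variation. Since $\rho^p$ is of order $n^{-p\beta/(2\beta+\bar a_p)}$, (3.4) follows. ∎

## Appendix

**Nature of the regularity condition.** We prove Theorem 3.1. Let $G$ be a grid with $D\ge m$ levels on each axis. Call positive factors on $G$ *generic* if all their values $\psi_{er}(x_e)$ are algebraically independent over $\mathbb Q$. A matrix whose entries are rational polynomials in these values has the same rank for all generic factors, and this rank is the largest possible.

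We use the following case of Kruskal's theorem [see Lovitz and Petrov (2023), Theorem 1]. Consider a sum of $m$ product tensors of order at least 3, whose factors are linearly independent in each position. Then every expression of it as a sum of $m$ product tensors has the same terms.

**Lemma A.1.** *There is a constant $C_0=C_0(m,\mathcal E)$ with the following property. If $\psi$ is generic on $G$, and $\psi'$ gives the same $f$ on $G$, then after one relabelling $f'_r(x)=f_r(x)$ for all $r$, at all but a proportion $C_0/D$ of the points $x\in G$.*

*Proof.* Choose $z^1,\dots,z^m\in G$ that differ from one another in every coordinate. Let $M_e(x_e)$ be the matrix whose $(i,r)$ entry is $\prod_{e'\ne e}\psi_{e'r}$, evaluated at $(x_e,z^i_{-e})$. Its entries are monomials in disjoint sets of factor values, so it is nonsingular. Define $M_e'$ likewise from $\psi'$.

Write $\psi_e$ for the column $(\psi_{er})_r$. Equating the two expressions for $f(x_e,z^i_{-e})$ gives

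$$\psi_e(x_e)=A_e(x_e)\,\psi'_e(x_e),\qquad A_e=M_e^{-1}M'_e .$$

Let $\mathbb K_x$ be the field generated by the factor values that occur in the matrices $M_e(x_e)$ and $M'_e(x_e)$, for all $e$. Each of these values depends on $x$ only through some $x_{e\cap e'}$ with $e\ne e'$.

Fix $e$ and $x_{-e}$, and let $x_e$ vary. Consider the generators of $\mathbb K_x$, together with the values $\psi_{e'r}(x_{e'})$ for $e'\ne e$. Each depends on only a proper subset of the coordinates in $e$. So altogether they generate a field $\mathbb F$ of transcendence degree at most $CD^{|e|-1}$.

The $mD^{|e|}$ numbers $\psi_{er}(x_e)$ are algebraically independent over $\mathbb Q$. Hence the entries of $\psi_e(x_e)$ are algebraically dependent over $\mathbb F$ for at most $CD^{|e|-1}$ values of $x_e$. Applying this to each $e$, we find that all but a proportion $C/D$ of points $x$ are *good*, meaning that the numbers $\psi_{er}(x_e)$, for all $e$ and $r$, are algebraically independent over $\mathbb K_x$.

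At a good point each $A_e$ is nonsingular, since otherwise the entries of $\psi_e(x_e)$ would be linearly dependent over $\mathbb K_x$. The equation $f(x)=f'(x)$ then forces the polynomial identity

$$\sum_r\prod_ev_{er}=\sum_r\prod_e(A_e^{-1}v_e)_r$$

in indeterminates $v_{er}$. By Kruskal's theorem the terms agree up to a permutation $\sigma_x$. Therefore so do the $f_r(x)$ and the $f_r'(x)$.

The permutation $\sigma_x$ is the pattern of nonzero entries of $A_e(x_e)$, for any $e$. No test lies in every generator, so two good points that differ in one coordinate have the same permutation.

Join two independent, uniformly chosen points of $G$ by changing one coordinate at a time. All $k+1$ points on this path are good with probability at least $1-(k+1)C/D$. Fixing a suitable first point proves the lemma. ∎

**Lemma A.2.** *Let $D>C_0$.*

(i) *For generic factors, $G$ has full rank.*

(ii) *Enlarge $G$ by a new level $x_j^0$ on each axis. If the values $\psi_{er}(x_e^0)$ are any positive numbers, and the remaining values are positive and algebraically independent, then the enlarged grid has full rank.*

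*Proof.* (i) The map $u\mapsto\sum_rf_re^{u_r}$ on $\mathcal A(G)^m$ has derivative $T$ at 0. Its rank there is the largest possible, and so is locally constant. Its level set through 0 is therefore locally a manifold, with tangent space $\ker T$.

For each $x$ the numbers $f_r(x)$ are distinct. By Lemma A.1, every small $u$ in the level set thus vanishes at some point of $G$. It follows that $\ker T$ is covered by the finitely many subspaces $\{u:u(x)=0\}$, and hence lies in one of them.

This inclusion is an equality between two ranks, so it holds, with the same $x$, for all generic factors. Permuting the levels shows that it holds for every $x$. Hence $\ker T=0$.

(ii) Suppose that $Tu=0$ on the enlarged grid, with $u\ne0$. Take a minimal set $S$ for which

$$v(z_{-S})=u(x^0_S,z_{-S}),\qquad z\in G,$$

is not identically zero. By (i), $S$ is nonempty.

Fix $z^0\in G$, and take the mixed difference of $u$ between $x^0_S$ and $z_S^0$. It equals $v$, by minimality, and it annihilates functions of $x_e$ unless $e\supseteq S$. So each $v_r$ is a sum, over $e\supseteq S$, of functions of $z_{e\setminus S}$. Moreover

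$$\sum_rf_r(x^0_S,z_{-S})\,v_r(z_{-S})=0 .$$

The factors with $e\subseteq S$ are positive constants here, and can be absorbed into the $v_r$. All other factor values in the equation are algebraically independent. A nonzero solution $v'$ of the same form therefore exists for any positive factor values, and in particular with $z^0_S$ in place of $x_S^0$.

Then $1_{\{z_S=z^0_S\}}\,v'(z_{-S})$ is a nonzero element of $\mathcal A(G)^m$ annihilated by $T$. This contradicts (i). ∎

*Proof of Theorem 3.1.* Condition on the coefficients $U_{er\alpha}$ of high degree, and use polynomial interpolation. This shows that the values of the perturbed factors at finitely many distinct arguments have a bounded joint density. The bound is uniform when the number of arguments is fixed and their separation is bounded below.

With probability 1 the factors are therefore generic on all the grids $\{1/D,2/D,\dots,1\}^k$. Given another continuous representation, apply Lemma A.1 along a sequence $D\to\infty$ for which the relabelling is the same. If two corresponding terms differed anywhere, they would differ on an open set, and hence on a proportion of grid points bounded away from zero. This proves (R1).

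For (R2) we use a covering argument of the kind in Sauer, Yorke and Casdagli (1991). Fix $D>C_0$. Let $P(a,b)$ be the sum of squares of the maximal minors of $T$ on an enlarged grid. Here $a$ lists the values $\psi_{er}(x_e^0)$, and $b$ lists the rest. By Lemma A.2(ii), $P(a,\cdot)$ is a nonzero polynomial for every positive $a$.

The Remez inequality [Brudnyi and Ganzburg (1973)] states that a polynomial of degree at most $\nu$, with supremum norm 1 on a fixed box, is at most $\eta$ in absolute value on a subset of measure at most $C\eta^{1/\nu}$. Thus, with $\nu=\deg P$ and $b$ restricted to a fixed box,

$$\operatorname{meas}\{b:P(a,b)\le\eta\}\le C\eta^{1/\nu}, \tag{A.1}$$

uniformly over compact sets of positive $a$.

Put $\beta'=\min(\beta,1)$, and take an integer $M>k\nu/\beta'$. Fix $M+k$ grids, each with $D$ levels per axis, such that all the levels on any one axis are at least $2\delta_0$ apart. For each $x$, at least $M$ of these grids have all their levels at distance at least $\delta_0$ from the corresponding coordinates of $x$.

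Suppose that (R2) fails at $x$. Let $x'$ be the nearest point of a $\delta$-net, where $\delta<\delta_0$. Then $P=0$ for each of the $M$ grids associated with $x'$, when enlarged by $x$. By Hölder continuity, $P\le C\delta^{\beta'}$ for each of them when enlarged by $x'$.

These $M$ enlarged grids have only the values $a$ in common. The bounded joint density and (A.1) show that the probability of this event is at most $C\delta^{M\beta'/\nu}$. The net has $O(\delta^{-k})$ points. Letting $\delta\to0$ shows that (R2) fails with probability zero. ∎
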